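\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QED}{\hfill\textit{Q.E.D.}}
\title{Lipschitz Learning from Polynomially Many Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signals that satisfy a Lipschitz condition can be robustly recovered from their observations by machine learning, but in general the number of training signals is exponential in the dimension of the observations. We show that polynomially many training signals suffice, at any fixed accuracy, whenever the distribution of the observations satisfies a log-Sobolev inequality at the natural scale. The learner knows neither this distribution nor the observation operator, and the bound does not depend on the dimension of the signals. The proof rests on a structure theorem: up to an arbitrarily small Wasserstein error per coordinate, every log-Sobolev distribution is the image of a Gaussian under a map whose Lipschitz constant does not depend on the dimension. It follows that these distributions can themselves be learned in Wasserstein distance from polynomially many samples. The degree of the polynomial needed for recovery must grow as the error shrinks, and we find its order for Lipschitz generative models.
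\end{abstract}

\section{Introduction}

Imaging devices, communication channels and compressive sensors return a transform $y=A\circ x\in\R^M$ of the signal $x\in\R^N$ that one wants. Machine learning (ML) inverts the transform by fitting a map to examples, and it succeeds with training sets that are tiny compared with $2^M$. Jiang, Ahn and Wang \cite{jiang} showed that a robust map of this kind exists exactly when the signal is a Lipschitz function of its observation. For Lipschitz constant $\omega$ and error $\epsilon$, their construction uses up to $\lceil(1+\sqrt N)\omega\sqrt M/\epsilon\rceil^M$ training signals. They left open the problem of reducing this number, and suggested a probabilistic model for the purpose.

This work gives such a model, in which the number is polynomial in $M$ at every fixed mean square accuracy. Randomness alone does not help, because the observations may fall into exponentially many unrelated clusters. We assume that their distribution satisfies a log-Sobolev inequality, or is close to a mixture of polynomially many distributions that do. This is a standard way of saying that a distribution has no bottlenecks. It imposes no smoothness, convexity, independence or low intrinsic dimension. Under this assumption, one learning algorithm comes within $\epsilon$ of the best $\omega$-Lipschitz hypothesis for every operator, linear or not, and every kind of noise (Theorem~2).

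The difficulty is that the distribution is unknown, and polynomially many samples are typically all far from each other. Nearest neighbors are then uninformative, and there is no given basis in which to expand the recovery map. We show that the class of log-Sobolev distributions is much smaller than its definition suggests. Each member is close to the output of a Lipschitz generator driven by Gaussian noise, with a Lipschitz constant independent of the dimension (Theorem~1). Each member, together with any Lipschitz recovery map on it, therefore has an approximate description of polynomial length.

The structure theorem also has consequences outside signal recovery. It is an approximate converse to the fact that Lipschitz images of a Gaussian are log-Sobolev, and it shows that log-Sobolev distributions can be learned in Wasserstein distance without the curse of dimensionality (Corollary~2). Our results concern the number of training signals. We make no claim about running time, and the degree of our general polynomial bound is very large.

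The proofs are collected in the Appendix.

\section{Related Work}

Regression by Lipschitz extension is studied in \cite{gottlieb} for scalar outputs and in \cite{zaichyk} for vector outputs. As in \cite{jiang}, the guarantees rest on covering numbers and are exponential in the dimension. Better bounds are known for special input distributions, by expansion in orthogonal functions \cite{kos}. Lipschitz operators are treated under Gaussian measures in \cite{adcock} and under known product measures in \cite{liu}. Bizeul and Klartag \cite{bizeul} treat scalar Lipschitz functions under log-concave measures, at a finer scale of error than ours, with rates governed by polynomial approximation in the input. Agnostic proper learning of Lipschitz functions is studied in \cite{lange}. Our model resembles that of Bubeck and Sellke \cite{bubeck}, who use mixtures of concentrated distributions to bound the size of robust models from below. The log-Sobolev inequality implies their concentration assumption.

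Caffarelli \cite{caffarelli} proved that strongly log-concave distributions are Lipschitz images of a Gaussian. Extensions such as \cite{kim,fathi} assume convexity, or control of a perturbation from it. The log-Sobolev inequality alone does not give an exact Lipschitz image, even on the line (see the example in Section~3). When the gradient of the log-density is Lipschitz, the convergence of the Langevin algorithm \cite{vempala} supplies an approximate generator. The main work in Theorem~1 is to do without that assumption.

Several of our tools come from elsewhere. We regularize by infimal convolution \cite{lasry} and use the Wasserstein continuity of entropy \cite{pw}. Langevin dynamics with an inexact drift is analyzed in \cite{lee}, and the idea of controlling the drift error by starting from a sample appears in \cite{koehler}. Learning from a finite cover goes back to \cite{benedek,yatracos}.

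To our knowledge, two things here are new. 1) The polynomial bound holds for an unknown distribution that is constrained only by a log-Sobolev inequality. 2) The same inequality alone yields an approximate Gaussian generator with a dimension-free Lipschitz constant.

\section{Lipschitz Learning with Random Signals}

\textbf{Problem Definition.}
A signal $x\in\R^N$ with $\|x\|\le1$ and its observation $y\in\R^M$ are drawn from an unknown joint distribution. The main case is $y=A\circ x+e$, where $A$ is an operator and $e$ is noise. A hypothesis is a map $G:\R^M\to\R^N$, and its error is
\begin{equation}
\err(G)\triangleq\big(\E\|G(y)-x\|^2\big)^{1/2}.
\end{equation}
A learning algorithm receives $n$ independent copies $(x^i,y^i)$ of $(x,y)$ and returns a hypothesis $\hat G$. We want $\hat G$ to be $\omega$-Lipschitz on all of $\R^M$ and nearly as accurate as any other $\omega$-Lipschitz hypothesis. Following \cite{jiang}, a set of signals is \emph{$(A^{-1},\omega)$-Lipschitz} if $\|x-x'\|\le\omega\|A\circ x-A\circ x'\|$ for all $x,x'$ in the set.

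Vector norms are Euclidean, $g$ is a standard Gaussian vector, and $C$ is an absolute constant that may change from line to line. The Wasserstein distance $W_p(\rho,\nu)$ is the minimum of $(\E\|y-y'\|^p)^{1/p}$ over couplings of $y\sim\rho$ and $y'\sim\nu$. We write $\nu_t$ for the convolution of $\nu$ with $\mathcal N(0,t\,\Id)$, and use one symbol for a distribution and its density. The \emph{score} of $\rho$ is $\nabla\log\rho$. The relative entropy and the relative Fisher information are
\[
\KL(\rho|\nu)\triangleq\int\log\frac\rho\nu\,d\rho,\qquad
I(\rho|\nu)\triangleq\int\|\nabla\log\rho-\nabla\log\nu\|^2\,d\rho .
\]

\medskip
\textbf{Definition 1.}
Given $c>0$, a distribution $\nu$ satisfies the log-Sobolev inequality $\LSI(c)$ if
\begin{equation}
\int\varphi^2\log\varphi^2\,d\nu\le2c\int\|\nabla\varphi\|^2\,d\nu
\end{equation}
for every smooth, bounded, Lipschitz $\varphi$ with $\int\varphi^2d\nu=1$.

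The next two properties are classical \cite{bakry,otto,bgl}.

\textbf{Property 1.}
The standard Gaussian satisfies $\LSI(1)$. A product of $\LSI(c)$ distributions satisfies $\LSI(c)$. The convolution of an $\LSI(c)$ and an $\LSI(c')$ distribution satisfies $\LSI(c+c')$. The image of an $\LSI(c)$ distribution under a $\beta$-Lipschitz map satisfies $\LSI(\beta^2c)$.

\textbf{Property 2.}
Let $y\sim\nu$ satisfy $\LSI(c)$ on $\R^M$. Every real $1$-Lipschitz function of $y$ is sub-Gaussian with variance proxy $c$, and $\E\|y-\E y\|^2\le cM$. If $\nu$ and $\rho$ have smooth positive densities, then
\begin{equation}
W_2(\rho,\nu)^2\le2c\,\KL(\rho|\nu),\qquad \KL(\rho|\nu)\le\frac c2\,I(\rho|\nu).
\end{equation}

Thus $c=1/M$ is the natural scale for an observation whose fluctuations have norm of order one.

\medskip
\textbf{Definition 2.}
$\PP_K$ is the class of mixtures of at most $K$ distributions on $\R^M$, each of which satisfies $\LSI(1/M)$ and has a mean of norm at most $1$. $\PP_{K,k}\subseteq\PP_K$ is the subclass in which each component is the law of $\Phi(g)$ for some $M^{-1/2}$-Lipschitz map $\Phi:\R^k\to\R^M$.

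Other scales are covered by dividing the observations by a number $R$, which changes $\omega$ to $R\omega$. At our scale a scalar Lipschitz function is nearly constant on each component. A vector-valued one, such as the identity, can have variance of order one.

\textbf{Example.}
If $x$ satisfies $\LSI(c)$, $A$ is $\beta$-Lipschitz, and $e\sim\mathcal N(0,\sigma^2\Id)$ is independent of $x$, then $y=A\circ x+e$ satisfies $\LSI(\beta^2c+\sigma^2)$. A centered density $e^{-V}$ with $\nabla^2V\succeq M\,\Id$ belongs to $\PP_{1,M}$ by \cite{caffarelli}.

On the line, the density proportional to $|y|^{1/2}e^{-y^2/2}$ satisfies a log-Sobolev inequality by the criterion of \cite{bobkov}. It is not a Lipschitz image of a Gaussian of any dimension. Indeed, it gives mass $\frac12+O(s^{3/2})$ to $(-\infty,s]$ as $s\downarrow0$, whereas the Gaussian isoperimetric inequality would force an excess over $\frac12$ of order at least $s$. This motivates the error term in the next definition.

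\medskip
\textbf{Definition 3.}
A distribution $\nu$ on $\R^M$ is $(k,\Lambda,\delta)$-generated if $\int\|y\|^2d\nu\le2$ and there is a $\Lambda M^{-1/2}$-Lipschitz map $\Phi:\R^k\to\R^M$ with $W_2(\law\,\Phi(g),\nu)\le\delta$.

\section{Sample Complexity of Signal Recovery}

We first describe the structure of log-Sobolev distributions. We then use it to bound the number of training signals, and finish with lower bounds.

\medskip
\textbf{Lemma 1.}
\textit{Let $\nu$ satisfy $\LSI(1)$ on $\R^M$. Let $1/a\ge120$ be an integer, and let $\eta=a^{11}$. There exist $t\in[a,3a]$, $u\in[\eta/4,\eta/2]$ and a distribution $\pi$ with sub-Gaussian tails such that}

\hspace{10pt}\textit{(i) the score of $\pi_u$ is $(4/\eta)$-Lipschitz, and its derivatives of each positive order are bounded;}

\hspace{10pt}\textit{(ii) $I(\pi_u|\nu_t)\le120\,aM$.}

Adding Gaussian noise bounds the Hessian of a log-density from below, but gives no dimension-free bound from above. An infimal convolution supplies the upper bound $1/\eta$. The obvious estimate of its cost in relative entropy is at least of order $\eta M$, which is too large to give (ii). The proof shows that, at a well-chosen noise level, this first-order cost almost cancels.

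\medskip
\textbf{Theorem 1.}
\textit{For every $\delta\in(0,1)$ there is a positive integer $\Lambda\le\exp(C\delta^{-23})$ with the following property. For every $M$ and every $\nu$ satisfying $\LSI(c)$ on $\R^M$, there is a $\Lambda\sqrt c$-Lipschitz map $\Phi:\R^{\Lambda M}\to\R^M$ such that}
\begin{equation}
W_2\big(\law\,\Phi(g),\nu\big)\le\delta\sqrt{cM}.
\end{equation}

Conversely, the law of $\Phi(g)$ satisfies $\LSI(\Lambda^2c)$ by Property~1. So, up to a small error per coordinate and constants that do not depend on the dimension, log-Sobolev distributions and Lipschitz generative models are the same class.

The next lemma turns generators into a finite list of hypotheses. The list is fixed before the distribution is given.

\medskip
\textbf{Lemma 2.}
\textit{Let $\omega,\Lambda\ge1$, $\delta\in(0,1)$ and $Q\triangleq(k+1)^{\lceil\Lambda^2/\delta^2\rceil}$. There is a family $\HH$ of $\omega$-Lipschitz maps from $\R^M$ to the unit ball of $\R^N$, with}
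\begin{equation}
\log|\HH|\le KQ(M+N)\log(7/\delta),
\end{equation}
\textit{such that for every mixture $\nu$ of at most $K$ distributions that are $(k,\Lambda,\delta)$-generated, and every $\omega$-Lipschitz map $G$ from $\R^M$ to that ball,}

\hspace{10pt}\textit{(i) $\|G-H\|_{L^2(\nu)}\le10\omega\delta$ for some $H\in\HH$; (Approximation)}

\hspace{10pt}\textit{(ii) $\|G-PG\|_{L^2(\nu)}\le2\omega\delta$ for some orthogonal projection $P$ of rank at most $KQ$. (Low rank)}

\medskip
\textbf{Theorem 2.}
\textit{Let $M\ge2$, $\omega\ge1$ and $\epsilon\in(0,1)$. Let the class $\PP$ and the number $n$ satisfy one of}

\hspace{10pt}\textit{(i) $\PP=\PP_K$ and $n\ge K^2M^{\exp(C(\omega/\epsilon)^{23})}$; (Log-Sobolev observations)}

\hspace{10pt}\textit{(ii) $\PP=\PP_{K,k}$ and $n\ge K^2M(k+1)^{C(\omega/\epsilon)^2}$. (Unknown Lipschitz generators)}

\textit{There is a learning algorithm that, from $n$ training pairs, returns an $\omega$-Lipschitz hypothesis $\hat G$ such that, for every distribution of $(x,y)$ with $\|x\|\le1$,}
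\begin{equation}
\big(\E\,\err(\hat G)^2\big)^{1/2}\le\inf_{G\ \omega\text{-Lipschitz}}\err(G)+\epsilon+3\omega\inf_{\nu\in\PP}W_2(\law\,y,\nu).
\label{oracle}
\end{equation}

The outer expectation is over the training set. The last term vanishes when the distribution of the observations belongs to $\PP$. Nothing is assumed about how $x$ and $y$ are related, and $N$ does not appear in the bound on $n$.

\medskip
\textbf{Corollary 1.}
\textit{Suppose that $x$ takes values in an $(A^{-1},\omega)$-Lipschitz subset of the unit ball, and that the law of $y=A\circ x+e$ belongs to $\PP$. Then the algorithm of Theorem~2 achieves}
\[
\big(\E\,\err(\hat G)^2\big)^{1/2}\le\epsilon+\omega\big(\E\|e\|^2\big)^{1/2}.
\]

This is a mean square version of the recovery theorem of \cite{jiang}, with polynomially many random training signals in place of an exponentially large grid. The same method learns the distribution itself.

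\medskip
\textbf{Corollary 2.}
\textit{Let $M\ge2$, $\epsilon\in(0,1)$ and $n\ge M^{\exp(C\epsilon^{-23})}$. There is an estimator $\hat\nu$, computed from $n$ independent samples of $\nu$, such that $\E\,W_1(\hat\nu,\nu)\le\epsilon$ for every $\nu\in\PP_1$.}

For small $\epsilon$, the empirical distribution needs exponentially many samples to reach this accuracy, even when $\nu$ is Gaussian; see \cite{weed} for its rates. We now turn to lower bounds for recovery.

\medskip
\textbf{Theorem 3.}
\textit{In each case below there are a linear operator $A$ and a family of signal distributions, each supported on an $(A^{-1},1)$-Lipschitz subset of the unit ball, whose noiseless observations $y=Ax$ share one distribution $\nu$. Every learning algorithm, even one that knows $A$ and $\nu$, has the stated error on some member of the family.}

\hspace{10pt}\textit{(i) For each integer $j\ge1$ and all sufficiently large $M$: $\nu\in\PP_{1,M}$, and $\E\,\err(\hat G)^2\ge\frac1{16j}$ if $n\le\frac12\binom Mj$.}

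\hspace{10pt}\textit{(ii) For each $K\le2^M$: $\nu\in\PP_K$, and $\E\,\err(\hat G)^2\ge\frac1{128}$ if $n\le K/2$.}

By (i), no polynomial of fixed degree works for all accuracies. Together with Theorem~2(ii), it shows that for the class $\PP_{1,M}$, with $\omega=1$ and $N$ unrestricted, the number of training signals required is $M^{\Theta(1/\epsilon^2)}$ for small fixed $\epsilon$ and large $M$. By (ii), the dependence on $K$ is at least linear, and exponentially many signals are needed if nothing is assumed about the distribution.

\section{Comparison with Sparse Recovery and Lipschitz Interpolation}

\textbf{Sparse signals in an unknown basis}

Recovery guarantees in compressive sensing usually start from a known model, such as sparsity in a given basis \cite{candes} or the range of a given generator \cite{bora}. Under the restricted isometry property, a Lipschitz decoder for sparse signals exists \cite{jiang,cohen}. Theorem~2 learns such a decoder without being told the model.

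For instance, soft-threshold the entries of $g\in\R^N$ so that each is nonzero with a small fixed probability $\alpha$. Divide by $\sqrt N$, project on the unit ball, and apply an unknown orthogonal matrix $B$. Call the result $x$, and let $S=\lceil2\alpha N\rceil$. Suppose that $A$ has operator norm at most $3\sqrt{N/M}$ and that $\|ABv\|^2\ge\frac12\|v\|^2$ for all $2S$-sparse $v$. Both hold with high probability for independent $\mathcal N(0,1/M)$ entries when $C\alpha\log(1/\alpha)N\le M\le N$.

Then the law of $y=Ax/3$ belongs to $\PP_{1,N}$. The signals that are $S$-sparse in the basis $B$ form a Lipschitz set for $A/3$, with $\omega=3\sqrt2$, and $x$ lies outside this set with probability at most $e^{-\alpha N/3}$. Theorem~2(ii), with the comparison hypothesis used for Corollary~1, gives error at most $\epsilon+2e^{-\alpha N/6}$ from $N^{C/\epsilon^2}$ training signals. When $A$ and $B$ are known, $\ell_1$-minimization has the advantage of being exact and fast under suitable restricted isometry conditions.

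\medskip
\textbf{Fitting the training signals is not enough}

In \cite{jiang} the training set is so dense that any interpolating hypothesis with the prescribed Lipschitz constant succeeds. This fails for polynomial training sets. Let $x=y$ be the projection of $g/\sqrt M$ on the unit ball of $\R^M$. If $\log n=o(M)$, then with probability tending to one the training points and a new test point are at mutual distances greater than $1$. The hypothesis
\[
G(y)=\sum_{i=1}^n x^i\max\{0,\,1-2\|y-y^i\|\}
\]
is then $2$-Lipschitz and exact on the training set, but it returns $0$ at the test point. So Theorem~2 cannot follow from uniform convergence over all Lipschitz hypotheses. Its algorithm searches only the family of Lemma~2.

\section{Conclusion}

A log-Sobolev inequality for the observations reduces the sample complexity of Lipschitz learning from exponential to polynomial in the dimension, with no knowledge of the distribution or the operator. The reason is that every log-Sobolev distribution is approximately a Lipschitz generative model.

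Three questions remain. First, for general log-Sobolev distributions and $\omega=1$, we have placed the degree of the polynomial only between orders $\epsilon^{-2}$ and $\exp(C\epsilon^{-23})$. The exponent $23$ has not been optimized. Second, we do not know whether a Poincar\'e inequality, or concentration of Lipschitz functions alone, would suffice. Third, our algorithm is an exhaustive search, and it would be useful to know which further assumptions allow an efficient one.

\section*{Appendix}

\textbf{Standard facts.}
Write $J(\rho)\triangleq\int\|\nabla\log\rho\|^2d\rho$ and $h(\rho)\triangleq-\int\log\rho\,d\rho$. In (F1) and (F2), the distributions have sub-Gaussian tails.

(F1) If $z\sim\rho$ is independent of $g$ and $y=z+\sqrt v\,g$, then
\[
\nabla\log\rho_v(y)=-\frac{\E[g\,|\,y]}{\sqrt v},\qquad
\nabla^2\log\rho_v(y)=-\frac{\Id}v+\frac{\mathrm{Cov}(z\,|\,y)}{v^2}.
\]
Hence $J(\rho_v)\le M/v$ and $\nabla^2\log\rho_v\succeq-\Id/v$. The derivatives of order $i\ge3$ are the conditional cumulants of $z$ divided by $v^i$. The function $\log\rho_v$ and its derivatives grow at most polynomially.

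(F2) (de Bruijn identities \cite{barron,verdu}.) If $\rho$ has a smooth positive density and $J(\rho)<\infty$, then $J(\rho_v)$ is nonincreasing in $v\ge0$, and $h(\rho_s)-h(\rho)=\frac12\int_0^sJ(\rho_v)\,dv$. Also, $\KL(\rho_v|\rho'_v)$ is nonincreasing in $v\ge0$, with derivative $-\frac12I(\rho_v|\rho'_v)$ for $v>0$.

(F3) (Entropy inequality.) $\int\varphi\,d\rho\le\KL(\rho|\nu)+\log\int e^\varphi d\nu$.

(F4) (Brascamp--Lieb \cite{brascamp}.) A density $e^{-V}$ with $\nabla^2V\succeq\lambda\,\Id$, $\lambda>0$, has covariance at most $\Id/\lambda$. Its central moments of each order are bounded in terms of $\lambda$, $M$ and the order.

(F5) If $F$ is a $\beta$-Lipschitz map, then $\|F\|_{L^2(\rho)}\le\|F\|_{L^2(\nu)}+\beta W_2(\rho,\nu)$. This is the triangle inequality under an optimal coupling.

\medskip
\textbf{Proof of Lemma 1.}
Let $f_v\triangleq\log\nu_v$. For $v\in[a,1]$, $\nu_v$ satisfies $\LSI(2)$, so Property~2 gives
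\begin{equation}
W_2(\rho,\nu_v)^2\le4\,\KL(\rho|\nu_v),\qquad\KL(\rho|\nu_v)\le I(\rho|\nu_v).
\label{lsi}
\end{equation}

\emph{Step 1: two estimates near $\nu_v$.}
Suppose that $v\in[a,1]$ and $\KL(\rho|\nu_v)\le\kappa\le M$. By (F1) and Jensen's inequality,
$\int\exp(v\|\nabla f_v\|^2/4)\,d\nu_v\le\E\exp(\|g\|^2/4)=2^{M/2}$. Therefore (F3) gives
\begin{equation}
\int\|\nabla f_v\|^2d\rho\le\frac4v\Big(\kappa+\frac M2\log2\Big)\le\frac{6M}a .
\label{score}
\end{equation}
This also holds with $\nu_v$ in place of $\rho$. Let $(y,y')$ be an optimal coupling of $\rho$ and $\nu_v$. The Hessian bound in (F1) gives
\[
f_v(y)-f_v(y')\ge\langle\nabla f_v(y'),y-y'\rangle-\frac{\|y-y'\|^2}{2v},
\]
and the same with $y$ and $y'$ exchanged. Taking expectations and using \eqref{lsi} and \eqref{score},
\begin{equation}
\Big|\int f_v\,d\rho-\int f_v\,d\nu_v\Big|\le2\sqrt{\frac{6M\kappa}a}+\frac{2\kappa}a\le\frac{7\sqrt{\kappa M}}a .
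\label{cont}
\end{equation}

\emph{Step 2: choice of the noise level.}
Let $s\triangleq a^3$, and divide $[a,2a]$ into $a^{-2}$ intervals of length $s$. On $[a,2a]$, the function $J(\nu_v)$ is nonincreasing with values in $[0,M/a]$. Hence one of the intervals, $[r,r+s]$, satisfies
\begin{equation}
J(\nu_{r+s})\ge J(\nu_r)-aM.
\label{pigeon}
\end{equation}

\emph{Step 3: infimal convolution.}
Let $f\triangleq f_r$ and $\theta\triangleq\eta/r\le a^{10}$. Define
\begin{equation}
\tilde f(y)\triangleq\min_z\Big\{f(z)+\frac{\|y-z\|^2}{2\eta}\Big\},\qquad
\pi\triangleq\frac{e^{\tilde f}}{\int e^{\tilde f}} .
\end{equation}
The expression in braces is strongly convex in $z$, with modulus $1/\eta-1/r=(1-\theta)/\eta$. Its minimizer $z(y)$ is unique, and is smooth by the implicit function theorem. We have $\nabla\tilde f(y)=(y-z(y))/\eta$. The function $\tilde f(y)-\|y\|^2/(2\eta)$ is a minimum of affine functions, so
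\begin{equation}
\nabla^2\tilde f\preceq\Id/\eta.
\label{upper}
\end{equation}
Applying strong convexity first at $z(y)$ and then at $y$ gives
\begin{equation}
\frac{\eta(1-\theta)}2\|\nabla\tilde f(y)\|^2\le f(y)-\tilde f(y)\le\frac\eta{2(1-\theta)}\|\nabla f(y)\|^2 .
\label{sandwich}
\end{equation}
In particular $\tilde f\le f$, so $\pi$ is well defined and has sub-Gaussian tails. By \eqref{sandwich}, $\tilde f$ and its gradient grow at most polynomially, so all the integrals below are finite.

Let $\kappa\triangleq\KL(\pi|\nu_r)$. The normalizing constant of $\pi$ cancels in the sum of the two relative entropies. Since $\nabla f$ and $\nabla\tilde f$ are the scores of $\nu_r$ and $\pi$,
\begin{equation}
\begin{aligned}
\kappa&\le\KL(\pi|\nu_r)+\KL(\nu_r|\pi)=\int(f-\tilde f)\,d\nu_r-\int(f-\tilde f)\,d\pi\\
&\overset{\eqref{sandwich}}{\le}\frac\eta2\Big[\frac{J(\nu_r)}{1-\theta}-(1-\theta)J(\pi)\Big].
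\end{aligned}
\label{cancel}
\end{equation}
Dropping the last term gives the preliminary bound $\kappa\le\eta M/a=a^{10}M$.

\emph{Step 4: the two terms in \eqref{cancel} nearly cancel.}
We have $h(\pi)=-\kappa-\int f_r\,d\pi$. Since $\KL(\pi_s|\nu_{r+s})\le\kappa$, we also have $h(\pi_s)\ge-\kappa-\int f_{r+s}\,d\pi_s$. Apply \eqref{cont} to $(\pi,\nu_r)$ and to $(\pi_s,\nu_{r+s})$, with $\sqrt{\kappa M}\le a^5M$. Using (F2) in the first and last inequalities,
\begin{equation}
\begin{aligned}
\frac s2J(\pi)&\ge h(\pi_s)-h(\pi)\ge\int f_r\,d\pi-\int f_{r+s}\,d\pi_s\\
&\ge h(\nu_{r+s})-h(\nu_r)-14a^4M\ge\frac s2J(\nu_{r+s})-14a^4M.
\end{aligned}
\end{equation}
With $s=a^3$ and \eqref{pigeon}, this gives $J(\pi)\ge J(\nu_r)-29aM$. Substitute in \eqref{cancel}, and use $(1-\theta)^{-1}-(1-\theta)\le3\theta$ and $J(\nu_r)\le M/a$. We obtain
\begin{equation}
\kappa\le\frac\eta2\big(3a^9+29a\big)M\le15\,a\eta M.
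\label{small}
\end{equation}

\emph{Step 5: a short heat flow.}
By (F2), $\frac12\int_{\eta/4}^{\eta/2}I(\pi_u|\nu_{r+u})\,du\le\kappa$. By \eqref{small}, some $u\in[\eta/4,\eta/2]$ has $I(\pi_u|\nu_{r+u})\le8\kappa/\eta\le120aM$. This is (ii), with $t\triangleq r+u\in[a,3a]$.

For (i), let $z\sim\pi$ and $y=z+\sqrt u\,g$. The conditional density of $z$ is proportional to $\exp(\tilde f(z)-\|y-z\|^2/(2u))$. By \eqref{upper}, it satisfies the hypothesis of (F4) with $\lambda=1/u-1/\eta>0$, for every $y$. Then (F1) gives
\[
-\frac4\eta\,\Id\preceq-\frac1u\,\Id\preceq\nabla^2\log\pi_u\preceq\Big(\frac1{\lambda u^2}-\frac1u\Big)\Id=\frac{\Id}{\eta-u}\preceq\frac2\eta\,\Id .
\]
The higher derivatives are bounded because the conditional central moments are bounded uniformly in $y$. \QED

\medskip
\textbf{Proof of Theorem 1.}
By scaling, we may assume $c=1$. Apply Lemma~1 with $1/a=\lceil625/\delta^2\rceil$. Let $b\triangleq\nabla\log\pi_u$, $f\triangleq\log\nu_t$, $\ell\triangleq4/\eta$ and $T\triangleq2\log(9/(a\eta))$. For $z\in\R^M$, consider the diffusion
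\begin{equation}
d\xi_\tau=b(\xi_\tau)\,d\tau+\sqrt2\,dB_\tau,\qquad\xi_0=z+\sqrt u\,g_0,
\label{langevin}
\end{equation}
where the Brownian motion $B$ and the standard Gaussian $g_0$ are independent. Let $q^{z,\tau}$ be the law of $\xi_\tau$. The drift is Lipschitz and $\pi_u$ is stationary for it. If $z$ is drawn independently from $\pi$, then $\xi_0\sim\pi_u$, so
\begin{equation}
\int q^{z,\tau}\,d\pi(z)=\pi_u\quad\text{for all }\tau\ge0.
\label{stationary}
\end{equation}
We show that $q^{z,T}$ is close to $\nu$ on average over $z$, and then discretize.

\emph{Step 1: convergence.}
For a fixed Brownian path and $\tau\le T$, the map $\xi_0\mapsto\xi_\tau$ is a diffeomorphism. By Lemma~1(i), its derivatives and those of its inverse are bounded by deterministic constants. The image of the origin has sub-Gaussian tails. Changing variables and averaging over paths shows that $q^{z,\tau}$ is smooth, is bounded below by a Gaussian function, and has Gaussian decay together with its derivatives. This justifies the differentiation and integration by parts that follow.

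Write $q=q^{z,\tau}$. The Fokker--Planck equation is $\partial_\tau q=\mathrm{div}\big(q(\nabla\log q-b)\big)$, so
\begin{equation}
\begin{aligned}
\frac d{d\tau}\KL(q|\nu_t)&=-I(q|\nu_t)+\int\Big\langle b-\nabla f,\nabla\log\frac q{\nu_t}\Big\rangle dq\\
&\le-\frac12I(q|\nu_t)+\frac12\int\|b-\nabla f\|^2dq\\
&\overset{\eqref{lsi}}{\le}-\frac12\KL(q|\nu_t)+\frac12\int\|b-\nabla f\|^2dq .
\end{aligned}
\label{decay}
\end{equation}
By \eqref{stationary}, the last integral has average $I(\pi_u|\nu_t)\le120aM$ over $z\sim\pi$, at every time $\tau$. Also $\KL(\pi_u|\nu_t)\le120aM\le M$, so \eqref{lsi} and \eqref{score} give
\[
\int\KL(q^{z,0}|\nu_t)\,d\pi(z)\le\int I(q^{z,0}|\nu_t)\,d\pi(z)\le\frac{2M}u+2\int\|\nabla f\|^2d\pi_u\le\frac{8M}\eta+\frac{12M}a\le\frac{9M}\eta .
\]
Apply Gronwall's inequality to \eqref{decay} for each $z$, and average:
\[
\int\KL(q^{z,T}|\nu_t)\,d\pi(z)\le e^{-T/2}\,\frac{9M}\eta+120aM=121aM.
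\]
By \eqref{lsi} and $W_2(\nu_t,\nu)\le\sqrt{tM}\le2\sqrt{aM}$, it follows that
\begin{equation}
\Big(\int W_2(q^{z,T},\nu)^2\,d\pi(z)\Big)^{1/2}\le24\sqrt{aM}.
\label{mixed}
\end{equation}

\emph{Step 2: discretization.}
Let $m\triangleq\lceil9\ell^2T^3e^{2\ell T}/a\rceil$ and $\Delta\triangleq T/m$, so that $\ell\Delta\le1$. With $g_i\triangleq(B_{i\Delta}-B_{(i-1)\Delta})/\sqrt\Delta$ for $1\le i\le m$, define
\[
\bar\xi_0\triangleq z+\sqrt u\,g_0,\qquad\bar\xi_{i+1}\triangleq\bar\xi_i+\Delta\,b(\bar\xi_i)+\sqrt{2\Delta}\,g_{i+1},\qquad\Phi^z(g_0,\dots,g_m)\triangleq\bar\xi_m .
\]
Each step expands distances by at most $1+\ell\Delta$. By the Cauchy--Schwarz inequality, $\Phi^z:\R^{(m+1)M}\to\R^M$ is therefore $e^{\ell T}\sqrt{u+2T}$-Lipschitz for every $z$.

Let $\|\cdot\|_2$ denote the root mean square over $z\sim\pi$, $g_0$ and $B$. By \eqref{stationary}, $\|b(\xi_\tau)\|_2^2=J(\pi_u)\le M/u\le\ell M$. So for $i\Delta\le\tau\le(i+1)\Delta$,
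\[
\|\xi_\tau-\xi_{i\Delta}\|_2\le\Delta\sqrt{\ell M}+\sqrt{2\Delta M}\le3\sqrt{\Delta M}.
\]
The errors $e_i\triangleq\|\xi_{i\Delta}-\bar\xi_i\|_2$ thus satisfy $e_0=0$ and $e_{i+1}\le(1+\ell\Delta)e_i+3\ell\Delta\sqrt{\Delta M}$. Hence
\[
e_m\le3\ell Te^{\ell T}\sqrt{\Delta M}\le\sqrt{aM}.
\]
Together with \eqref{mixed}, this shows that some $z$ has $W_2(\law\,\Phi^z(g),\nu)\le25\sqrt{aM}\le\delta\sqrt M$.

Take $\Phi=\Phi^z$ and $\Lambda=m+1$, which exceeds $e^{\ell T}\sqrt{u+2T}$. Finally, $\ell T=8a^{-11}\log(9a^{-12})\le C\delta^{-23}$, so $\Lambda\le\exp(C\delta^{-23})$. \QED

\medskip
\textbf{Proof of Lemma 2.}
Let $\|\cdot\|_\gamma$ be the $L^2$ norm under the standard Gaussian on $\R^k$, and let $d\triangleq\lceil\Lambda^2/\delta^2\rceil$. There are at most $Q$ Hermite polynomials of degree less than $d$. For a Lipschitz map $\Psi$ on $\R^k$, let $\Psi_{<d}$ be its Hermite expansion truncated to these degrees. Its orthonormal Hermite coefficients satisfy $\sum_\alpha|\alpha|\,\|\hat\Psi_\alpha\|^2=\sum_i\|\partial_i\Psi\|_\gamma^2$, so
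\[
\|\Psi-\Psi_{<d}\|_\gamma^2\le\frac1d\sum_{i=1}^k\|\partial_i\Psi\|_\gamma^2 .
\]
Let $\Phi$ be as in Definition~3. Its Jacobian has rank at most $M$ and operator norm at most $\Lambda/\sqrt M$, so $\sum_i\|\partial_i\Phi\|^2\le\Lambda^2$ almost everywhere. Also $\|\partial_i(G\circ\Phi)\|\le\omega\|\partial_i\Phi\|$ almost everywhere. Hence
\begin{equation}
\|\Phi-\Phi_{<d}\|_\gamma\le\delta,\qquad\|G\circ\Phi-(G\circ\Phi)_{<d}\|_\gamma\le\omega\delta.
\label{hermite}
\end{equation}
Since $\|\Phi\|_\gamma\le\sqrt2+\delta$ and $\|G\circ\Phi\|_\gamma\le1$, the two truncations lie in balls of radius $3$ in Euclidean spaces of dimensions at most $QM$ and $QN$. Fix $\delta$-nets of these balls, with at most $(7/\delta)^{QM}$ and $(7/\delta)^{QN}$ points.

Consider all tuples $(G,\Phi_1,\dots,\Phi_K)$, where $G$ is an $\omega$-Lipschitz map into the unit ball and each $\Phi_i$ is the generator of some $(k,\Lambda,\delta)$-generated distribution. The \emph{code} of a tuple is the list of nearest net points to $(\Phi_i)_{<d}$ and $(G\circ\Phi_i)_{<d}$ for $i=1,\dots,K$. For each code that occurs, choose one tuple with that code, and put its first entry in $\HH$. This gives the bound on $|\HH|$.

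Now let $G$ and $\nu$ be given. Let $\nu^1,\dots,\nu^K$ be the components of $\nu$, repeated if necessary, with generators $\Phi_1,\dots,\Phi_K$. Let $(H,\Phi_1',\dots,\Phi_K')$ be the chosen tuple with the same code. By \eqref{hermite},
\[
\|\Phi_i-\Phi_i'\|_\gamma\le4\delta,\qquad\|G\circ\Phi_i-H\circ\Phi_i'\|_\gamma\le4\omega\delta .
\]
As $H$ is $\omega$-Lipschitz, $\|(G-H)\circ\Phi_i\|_\gamma\le8\omega\delta$. As $G-H$ is $2\omega$-Lipschitz, (F5) gives $\|G-H\|_{L^2(\nu^i)}\le10\omega\delta$ for each $i$. This proves (i).

For (ii), let $P$ project on the span of the Hermite coefficients of the maps $(G\circ\Phi_i)_{<d}$, $i=1,\dots,K$. Its rank is at most $KQ$. By \eqref{hermite}, $\|(G-PG)\circ\Phi_i\|_\gamma\le\omega\delta$. Apply (F5) to the $\omega$-Lipschitz map $G-PG$. \QED

\medskip
\textbf{Proof of Theorem 2.}
Let $\delta\triangleq\epsilon/(24\omega)$. By Property~2, every component of a member of $\PP$ has second moment at most $2$. In case (i), it is $(\Lambda M,\Lambda,\delta)$-generated by Theorem~1. In case (ii), it is $(k,1,\delta)$-generated. The number $Q$ of Lemma~2 therefore satisfies, in the respective cases,
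\begin{equation}
Q\le M^{\exp(C\delta^{-23})},\qquad Q\le(k+1)^{2/\delta^2}.
\label{Q}
\end{equation}

\emph{The algorithm.}
Let $m\triangleq\lceil16KQ/\epsilon^2\rceil$, and let $V$ be the span of $x^1,\dots,x^m$. Identify $V$ with $\R^{\dim V}$ by the Gram--Schmidt process, and let $\HH_V$ be the family of Lemma~2 with values in $V$. Return the member $\hat G$ of $\HH_V$ with the least squared error on the remaining $n-m$ pairs.

\emph{Step 1: little is lost by restricting to $V$.}
Fix $\nu\in\PP$ and let $\zeta\triangleq W_2(\law\,y,\nu)$, which we may assume finite. Fix an $\omega$-Lipschitz $G$. Projecting its values on the unit ball increases neither its error nor its Lipschitz constant, so we may assume $\|G(y)\|\le1$ for all $y$. Let $\|\cdot\|_2$ be the $L^2$ norm over a test pair $(x,y)$. By Lemma~2(ii) and (F5), there is a projection $P$ of rank at most $KQ$ with
\[
\|G-PG\|_2\le\tau\triangleq2\omega\delta+\omega\zeta .
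\]
The coordinate functions of $PG$ span a subspace of $L^2(\law\,y)$ of dimension at most $KQ$. Let $(\varphi_j)$ be an orthonormal basis of it. Let $\Pi F\triangleq\sum_j\E[F\varphi_j(y)]\,\varphi_j(y)$ be the corresponding orthogonal projection of vector-valued random variables. Since $\Pi$ fixes $PG$, we have $\|(\Id-\Pi)G\|_2\le\tau$.

Let $P_V$ be the projection of $\R^N$ on $V$, and let $R\triangleq\Id-P_V$. The vector $\frac1m\sum_{i\le m}x^i\varphi_j(y^i)$ lies in $V$, and its mean square distance from $\E[x\varphi_j(y)]$ is at most $1/m$. Thus $\beta\triangleq\|R\Pi x\|_2$, which depends on the first $m$ pairs, satisfies
\[
\E\beta^2\le KQ/m\le\epsilon^2/16 .
\]
The projections $R$ and $\Pi$ commute, so
\[
Rx=R\Pi x+(\Id-\Pi)R(x-G)+R(\Id-\Pi)G,
\]
and hence $\|Rx\|_2\le\|R(x-G)\|_2+\beta+\tau$. Now $\err(P_VG)^2=\|P_V(x-G)\|_2^2+\|Rx\|_2^2$, so the triangle inequality in $\R^2$ gives
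\begin{equation}
\err(P_VG)\le\err(G)+\beta+\tau.
\label{span}
\end{equation}

\emph{Step 2: selection.}
Apply Lemma~2(i) to $P_VG$, and use (F5) and \eqref{span}. There is $H\in\HH_V$, depending only on the first $m$ pairs, with
\[
\err(H)\le\err(G)+\beta+12\omega\delta+3\omega\zeta .
\]
Condition on those pairs. All squared losses lie in $[0,4]$. By Hoeffding's lemma, the expected maximum over $\HH_V$ of the true loss minus the empirical loss is at most $\sqrt{8\log|\HH_V|/(n-m)}$. The empirical loss of $\hat G$ is at most that of $H$, whose expectation is $\err(H)^2$. Therefore the conditional expectation of $\err(\hat G)^2$ is at most $\err(H)^2+\epsilon^2/16$, provided that
\[
n-m\ge8\,(4/\epsilon)^4\,KQ(M+m)\log(7/\delta).
\]
This holds when $n\ge CK^2Q^2M\epsilon^{-6}\log(7/\delta)$. By \eqref{Q}, it holds in both cases of the theorem for a suitable absolute constant. Averaging over the first $m$ pairs,
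\[
\big(\E\,\err(\hat G)^2\big)^{1/2}\le\err(G)+\frac\epsilon4+\frac\epsilon2+3\omega\zeta+\frac\epsilon4 .
\]
The algorithm depends on neither $G$ nor $\nu$, so taking infima gives \eqref{oracle}. \QED

\medskip
\textbf{Proof of Corollary 1.}
On the image of the Lipschitz set, the map $A\circ x\mapsto x$ is well defined and $\omega$-Lipschitz. Kirszbraun's theorem \cite{kirszbraun} states that a Lipschitz map from a subset of $\R^M$ to $\R^N$ extends to $\R^M$ with the same constant. The extension $G$ satisfies $\|G(y)-x\|\le\omega\|e\|$. Substitute this $G$ in \eqref{oracle}. \QED

\medskip
\textbf{Proof of Corollary 2.}
Let $\delta\triangleq\epsilon/36$. Give each member of $\PP_1$ a generator $\Phi$ by Theorem~1, and code it by the net point nearest to $\Phi_{<d}$, as in the proof of Lemma~2. Two members with the same code are within $\delta+4\delta+\delta$ in $W_2$, and hence in $W_1$. Choosing one member for each code gives a $6\delta$-cover $\mathcal C\subseteq\PP_1$ with $\log|\mathcal C|\le QM\log(7/\delta)$, where $Q$ obeys the first bound in \eqref{Q}.

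For each pair in $\mathcal C$, choose a $1$-Lipschitz function that attains their $W_1$ distance in the Kantorovich--Rubinstein duality. Let $D(\rho,\rho')$ be the maximum of $|\int\varphi\,d\rho-\int\varphi\,d\rho'|$ over the chosen functions. Then $D\le W_1$, with equality on $\mathcal C$. Let $\bar\nu$ be the empirical distribution, and let $\hat\nu\in\mathcal C$ minimize $D(\cdot,\bar\nu)$. If $\nu^*\in\mathcal C$ is within $6\delta$ of $\nu$, then
\[
W_1(\hat\nu,\nu)\le6\delta+D(\hat\nu,\nu^*)\le6\delta+2D(\nu^*,\bar\nu)\le18\delta+2D(\nu,\bar\nu).
\]
By Property~2, $\E D(\nu,\bar\nu)\le\sqrt{2\log(2|\mathcal C|^2)/(nM)}$. This is at most $\epsilon/4$ for the stated $n$. \QED

\medskip
\textbf{Proof of Theorem 3.}
In both cases, $A$ is twice the projection on the first $M$ coordinates. It suffices to bound the average error over a random member of the family.

(i) Let $y$ be the projection of $g/\sqrt M$ on the unit ball of $\R^M$. Its law $\nu$ belongs to $\PP_{1,M}$ and is rotation invariant, and $\E\|y\|^2\to1$ as $M\to\infty$. Let $p\triangleq\binom Mj$. For $y=sw$ with $s\ge0$ and $\|w\|=1$, define
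\[
F(y)\triangleq\frac s{\sqrt j}\Big(\sqrt{j!}\,\prod_{i\in S}w_i\Big)_{S\subseteq\{1,\dots,M\},\,|S|=j}\in\R^p .
\]
Up to an isometry, $\sqrt j\,F(y)$ is the part of the tensor $s\,w^{\otimes j}$ with distinct indices. Since $1-v^j\le j(1-v)$ for $v\in[-1,1]$,
\[
\|s\,w^{\otimes j}-s'\,(w')^{\otimes j}\|^2=(s-s')^2+2ss'\big(1-\langle w,w'\rangle^j\big)\le j\,\|sw-s'w'\|^2 .
\]
So $F$ is $1$-Lipschitz, and $F(0)=0$. For each orthogonal $p\times p$ matrix $U$, the signals $x=\frac12(y,UF(y))$ therefore lie in an $(A^{-1},1)$-Lipschitz subset of the unit ball of $\R^{M+p}$.

By symmetry under sign changes and permutations, $\E[F(y)F(y)^T]$ is a multiple of the identity. Its trace is
\[
\frac{\E\|y\|^2}j\prod_{i=0}^{j-1}\frac{M-i}{M+2i},
\]
which is at least $1/(2j)$ for large $M$. Draw $U$ uniformly. Condition on the training and test observations, and let $R$ project on the orthogonal complement of the span of $F(y^1),\dots,F(y^n)$. Replacing $U$ by $U(\Id-2R)$ preserves its distribution and all the training pairs. It moves the test signal by a distance $\|RF(y)\|$. Thus the average squared error of any algorithm is at least
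\[
\frac14\,\E\|RF(y)\|^2\ge\frac14\Big(1-\frac np\Big)\frac1{2j}\ge\frac1{16j},
\]
where we used the independence of $R$ and the test observation $y$.

(ii) By comparing volumes, a maximal $\frac12$-separated subset of the unit ball of $\R^M$ has at least $2^M$ points. Let $\nu$ be uniform on $K$ of them. A point mass satisfies every log-Sobolev inequality, so $\nu\in\PP_K$. Give these points independent uniform signs $b(y)$, and let $x=\frac12(y,b(y)/4)\in\R^{M+1}$. For distinct points,
\[
\|x-x'\|^2\le\tfrac14\big(\|y-y'\|^2+\tfrac14\big)\le\|y-y'\|^2,
\]
so the signals form an $(A^{-1},1)$-Lipschitz subset of the unit ball. With probability at least $\frac12$, the test observation is not in the training set. Its sign is then independent of the data, and the mean square error in the last coordinate is at least $1/64$. \QED

\end{document}
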